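# The price of an unknown spectrum in the reconstruction of masked signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can a filter that learns its power spectrum from the data approach the Wiener filter that knows it? We study homogeneous Gaussian signals with bounded power in $K$ flat spectral bands of $\varrho$ modes on average. They are observed with white noise no stronger than the power bound, through a mask that removes at most a fraction $\gamma\le 1/2$ of the pixels. Without gaps, the excess squared error per pixel is of order $1/\varrho$. For $K\ge7$, $\varrho\ge2$ and an even number of pixels, we show that its minimax value, in the worst case over masks, bands and noise levels, is
$$\frac1\varrho+\min\Big\{1,\frac{\gamma^{5/2}}{\sqrt{(1-2\gamma)\varrho}}\Big\}$$
up to constants and a factor logarithmic in $\varrho$. For fixed $0<\gamma<1/2$ the order is exactly $\varrho^{-1/2}$. The lower bound holds for every filter and comes from an explicit one-dimensional mask. The critical filter of Enßlin and Frommert, taken as the global likelihood maximum below the power bound, obeys the upper bound on every such mask. Their projected PURE filter does so with a logarithm that also contains the signal-to-noise ratio.

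## I. INTRODUCTION

### A. The price of an unknown spectrum

Enßlin and Frommert [1] derived five filters for Gaussian signals of unknown spectrum. Among them are the *critical filter* and the filter obtained by *parameter uncertainty renormalized estimation* (PURE). In their numerical test with observational gaps, refined versions of PURE came close to the Wiener filter built from the true spectrum. We ask how far such refinements can go.

A heuristic in [1] suggests that little needs to be lost: excess variance is detectable before a map can be made, so the spectrum should be known by the time it is needed. This holds for complete data, where the excess error per pixel is the inverse number of modes per band.

With gaps it can fail. Weak modes may be cleanly visible only in a region where the sampling confuses them with their aliases. In the region where the sampling could separate the aliases, they may be buried under power leaked from strong modes. A Wiener filter that knows the spectrum then interpolates structure which no self-tuning filter can recover. We show that this mechanism determines the worst-case loss due to gaps.

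### B. Derived bounds

We consider $K$ flat bands with powers in $[0,1]$, white noise of variance $0<\sigma^2\le1$, and a mask missing at most a fraction $\gamma\le1/2$ of $N$ pixels. The mean number of modes per band is $\varrho=N/K$. As in [1], errors are counted on all pixels, including the gaps.

1. **A limit for all filters.** For even $N$, $K\ge7$ and $\gamma^5\varrho$ above a universal constant, we construct a mask and bands on which every filter suffers a large excess error for some spectrum. At fixed $\gamma<1/2$ and low noise, this error is at least of order $\varrho^{-1/2}$.
2. **Near-optimality of the critical and PURE filters.** When defined by global maximization over the allowed spectra, these filters obey a matching bound on every mask, up to logarithms and the gap-free term $1/\varrho$. The match includes the dependence on $\gamma$ and $\sigma$.
3. **The worst-case law.** Together these give the formula in the abstract. For $\gamma$ bounded away from zero, a modified critical filter removes the logarithm.

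### C. Previous works

The critical filter is an empirical Bayes method [2]. Without gaps it reduces to bandwise Stein-type shrinkage, for which the $1/\varrho$ law goes back to Efron and Morris [3]. Das, Jiang and Rao [4] give second-order error expansions for general mixed models under regularity conditions. Bellec and Yang [5] show that tuning one regularization parameter has bounded total cost for any design, with the error measured at the observed points.

For interpolation, Putter and Young [6] show that covariance estimation is asymptotically harmless under a contiguity condition, and Bachoc [7] analyzes perturbed regular grids. Minimax interpolation theory [8, 9] treats the total error over a class of spectra, whereas we treat the excess over the correct Wiener filter. Romero and Speckbacher [10] bound the error of the estimated spectrum on general observation domains. Mishali and Eldar [11] quantify the extra sampling rate needed when a spectral support is unknown. We know of no earlier minimax excess error rate for arbitrary masks.

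Several of our tools are standard. These are Assouad's method [12], the use of pixel pairs at all lags to undo a mask [13, 14], and the control of likelihood maxima through countable lists and brackets [15, 16].

### D. Structure of the work

Sec. II specifies the model and states the theorems. The lower bound is constructed in Sec. III and the upper bound is derived in Sec. IV. Sec. V combines them and Sec. VI concludes. Two appendices supply the likelihood estimate used in Sec. IV.

## II. MASKED SIGNALS WITH SPECTRUM UNCERTAINTY

### A. Data model

Let $S_1,\dots,S_K$ be orthogonal projectors on $\mathbb R^N$, of ranks $\varrho_i\ge1$, which sum to the identity. We assume homogeneity in the sense that each $S_i$ has a constant diagonal. Fourier bands on a periodic grid of any dimension qualify. The signal $s$ is a centered Gaussian with covariance
$$S_p=\sum_i p_iS_i,\qquad p\in[0,1]^K .$$
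Thus an upper bound on the power is known and serves as the unit. No lower bound is assumed.

The data are $d=Rs+n$. Here $R$ restricts to the observed pixels, and $n$ is independent white Gaussian noise of known variance $\sigma^2\in(0,1]$. The projector on the gaps is $\Gamma=1-R^\dagger R$. We assume $\operatorname{Tr}\Gamma\le\gamma N$ with $0<\gamma\le1/2$, and put $\eta=1-2\gamma$. Homogeneity gives
$$\operatorname{Tr}[\Gamma S_i]\le\gamma\varrho_i. \tag{1}$$

With $V_p=S_p+\sigma^2$ and $C_p=RV_pR^\dagger$, the Wiener map is $m_p=S_pR^\dagger C_p^{-1}d$. A *filter* is any measurable map $m(d)$. It may depend on the mask, the bands and $\sigma$, but not on $p$. Since $m_p$ is the posterior mean, the excess error per pixel is
$$\Delta(m,p)=\frac{\langle|m-s|^2\rangle-\langle|m_p-s|^2\rangle}{N}=\frac{\langle|m-m_p|^2\rangle}{N}. \tag{2}$$

Angle brackets denote averages under the true spectrum. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal positive constants, and $1/0=\infty$.

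### B. The filters

Let $\ell(q)=\log[P(d|q)/P(d|p)]$. We consider the maps $m_q$, where $q=q(d)$ is a measurably chosen global maximizer of
$$\ell(q)-\sum_i\varepsilon_i\log q_i\qquad\text{over } q\in[0,1]^K. \tag{3}$$
The true $p$ enters Eq. (3) only as an additive constant. Differentiation shows that
$$q_i=\min\Big\{1,\ \frac{\operatorname{Tr}[(m_qm_q^\dagger+D_q)S_i]}{\varrho_i+2\varepsilon_i}\Big\},$$
where $D_q$ is the posterior signal covariance. This is the generic filter formula of [1] for Jeffreys prior and $\delta_i=1$, cut off at the power bound. The critical filter has $\varepsilon_i=0$. The projected PURE filter has $\varepsilon_i=-\varrho_i/(2\varrho_i+4)$.

### C. Generic error formula

Both of our bounds are expressed by
$$\Phi(\varrho)=\gamma^3\min\Big\{1,\ \frac1{\sqrt{\gamma\eta\varrho}},\ \frac1{\sigma^2\eta\varrho}\Big\}. \tag{4}$$

**Theorem 1.** *There is a universal $c_0$ with the following property. Let $N$ be even, $K\ge7$ and $\gamma^5\varrho\ge c_0$. On a ring of $N$ pixels there are a mask missing at most $\gamma N$ pixels and $K$ Fourier bands, each an interval in $|k|$, such that for every $\sigma\in(0,1]$ and every filter*
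$$\sup_p\Delta(m,p)\gtrsim\Phi(\varrho).$$

**Theorem 2.** *For all masks, bands, spectra and noise levels of Sec. II A, the filters of Eq. (3) satisfy*
$$\Delta\lesssim\Phi(\varrho')+1/\varrho'.$$
*Here $\varrho'=\varrho/\log(2\varrho)$ for the critical filter, and $\varrho'=\varrho/\log(2\varrho/\sigma^2)$ for the projected PURE filter.*

For given $N,K,\gamma$, let $\Delta_*$ be the supremum of $\inf_m\sup_p\Delta(m,p)$ over these masks, bands and noise levels. Put
$$\Theta(\varrho)=\frac1\varrho+\min\Big\{1,\frac{\gamma^{5/2}}{\sqrt{\eta\varrho}}\Big\}.$$

**Theorem 3.** *For even $N$ and $7\le K\le N/2$,*
$$\Theta(\varrho)\lesssim\Delta_*\lesssim\Theta\big(\varrho/\log(2\varrho)\big).$$
*If also $\gamma\ge\gamma_0>0$, then $\Delta_*$ equals $\min\{1,(\eta\varrho)^{-1/2}\}$ up to factors depending only on $\gamma_0$.*

## III. A MASK THAT LIMITS EVERY FILTER

### A. Two-point comparison

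Let $d$ have one of two centered Gaussian laws $P_\pm$ with covariances $C_\pm$, and let $f_\pm$ be linear vector-valued functions of $d$. Suppose that
$$\|C_+^{-1/2}(C_--C_+)C_+^{-1/2}\|_F\le1/6. \tag{5}$$
Then every $f(d)$ obeys
$$\langle|f-f_+|^2\rangle_++\langle|f-f_-|^2\rangle_-\ge\tfrac14\langle|f_+-f_-|^2\rangle_+. \tag{6}$$

To see this, use $y-\log(1+y)\le y^2$ for $|y|\le1/2$, which bounds the relative entropy by $1/72$. By Pinsker's inequality the total variation distance is at most $1/12$. The nonnegative Gaussian quadratic form $Y=|f_+-f_-|^2$ has $\langle Y^2\rangle_+\le3\langle Y\rangle_+^2$. The left side of Eq. (6) is therefore at least
$$\tfrac12\int\min(P_+,P_-)\,Y\ \ge\ \tfrac12\Big(\langle Y\rangle_+-\sqrt{\langle Y^2\rangle_+/12}\Big)\ \ge\ \tfrac14\langle Y\rangle_+ .$$

### B. The mask and the spectra

Throughout this section $c_0$ is sufficiently large. Label the pixels $0,\dots,N-1$ and put $h=\lceil16/\gamma\rceil$. Call $x$ a *hole* if $x\bmod h\in\{0,1\}$.

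Starting at pixel $0$, divide the ring into an arc $B$, a buffer of $b$ pixels, an arc $A$, and a second buffer of $b$ pixels. We observe the even pixels of $A$ and the pixels of $B$ that are not holes. The buffers are unobserved. The lengths are chosen as follows.

- If $\eta\ge1/10$, take $|A|=b=\lfloor\gamma N/4\rfloor$. At most $3b+2N/h+2\le\gamma N$ pixels are missing.
- If $\eta<1/10$, take $b=\lceil\eta N/5\rceil+1$ and $|B|=8b$. At least $(N-10b-1)/2+15b/2-2\ge(1-\gamma)N$ pixels are observed.

The power of the weak modes will be
$$\xi=\gamma\min\{1,(\gamma\eta\varrho)^{-1/2}\}.$$
In both cases $|A|\ge b$, and
$$|A|\gtrsim\gamma N,\qquad \min(|A|,|B|)\le8b,\qquad |B|\lesssim\eta N+1,\qquad \frac1{\gamma b}\lesssim\xi . \tag{7}$$
For the last relation, the first case has $\xi\ge\sqrt{\gamma/\varrho}\ge1/(\gamma^2N)$, because $\gamma^5\varrho\ge c_0$. The second case has $\gamma>0.45$ and $b\gtrsim1+\eta\varrho$.

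Let $[k]$ be the distance of a frequency $k\in\mathbb Z_N$ from $\{0,N/2\}$, and define
$$a=\Big\lfloor\frac N{64h}\Big\rfloor\asymp\gamma N,\qquad J=\Big\lfloor\frac{K-5}2\Big\rfloor\ge\frac K8,\qquad w=\Big\lfloor\frac a{2J}\Big\rfloor\asymp\gamma\varrho .$$
Frequencies with $[k]>a$ are called *strong*, and $\Pi$ is the projector on them. The others are *weak*.

For $j=1,\dots,J$, we use the band $(j-1)w<|k|\le jw$ and its alias under $k\mapsto k+N/2$. Let $T_j$ be the projector on the first minus the projector on the second. The $T_j^2$ are then mutually orthogonal projectors. The remaining values of $|k|$ form four weak intervals and one strong interval, which we also take as bands. If $K$ is even, we split the strong interval once.

For signs $\theta\in\{\pm1\}^J$, consider the spectra
$$S_\theta=\Pi+\xi(1-\Pi)+\zeta\sum_j\theta_jT_j,\qquad\zeta=c_1\xi, \tag{8}$$
where $c_1\le1/2$ is a small universal constant. All powers lie in $[0,1]$. With $X=\xi+\sigma^2$, the matrix $V=S_\theta+\sigma^2$ lies between $X/2$ and $2$, and is at most $3X/2$ on the weak modes.

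Fix $j$ and write $T=T_j$. Let $\chi_A,\chi_B$ be the projectors on the observed pixels of the two arcs. The kernel of $T$ contains the factor $1-(-1)^{x-y}$, so it vanishes at even lags. Summing two geometric series gives $|T_{xy}|\le2/|x-y|$, with distance measured on the ring. Hence, by Eq. (7),
$$\chi_AT\chi_A=0,\qquad\|\chi_BT\chi_A\|_F^2\le\min(|A|,|B|)\sum_{l>b}\frac8{l^2}\le64. \tag{9}$$
Since $T^2$ has the constant diagonal $4w/N$, we also have
$$\nu:=\|T\chi_A\|_F^2\asymp\frac{w|A|}N\gtrsim\gamma^2\varrho,\qquad\|T\chi_B\|_F^2\le\frac{4w|B|}N. \tag{10}$$

### C. Leakage hides the signs

The holes leak strong power into every direction of the data space of $B$. Precisely, we claim that
$$RVR^\dagger\gtrsim R(\xi\chi_A+\gamma\chi_B)R^\dagger \tag{11}$$
as quadratic forms.

Let $g$ be the Fourier multiplier that is $0$ for $[k]\le a$, is $1$ for $[k]\ge2a$, and is linear in between. Then $0\le g\le V$. The function $1-g$ consists of the trapezoid
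$$2(1-|k|/2a)_+-(1-|k|/a)_+$$
and its shift by $N/2$. Each of the two terms of the trapezoid has a Fejér kernel between $0$ and $N/(4a|x-y|^2)$. Thus $|g_{xy}|\le N/(2a|x-y|^2)$ for $x\ne y$. Bounding row and column sums gives
$$\|\chi_Ag\chi_B\|\le\frac N{ab}\lesssim\xi. \tag{12}$$

Let $u=u_A+u_B$ be supported on the observed pixels of $A$ and $B$. Write $u_B=v+v'$, where $v$ contains the frequencies with $[k]\le2a$. The ring splits into chains $x,x+2,x+4,\dots$, each starting at a hole and having at most $h$ members. Cauchy–Schwarz along these chains gives
$$|v|^2\le2h\sum_{\text{holes}}v_x^2+2h^2\sum_x(v_{x+2}-v_x)^2 .$$
On the frequencies of $v$ we have $|e^{4\pi ik/N}-1|\le8\pi a/N\le1/(2h)$. The last term is therefore at most $|v|^2/2$. On the holes $u_B=0$, so $v=-v'$ there. It follows that $|v|^2\le4h|v'|^2$, and
$$\frac{|u_B|^2}{4h+1}\le|v'|^2\le u_B^\dagger gu_B\le u^\dagger gu+\frac N{ab}|u|^2\lesssim u^\dagger Vu .$$
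The last step used Eq. (12) and $V\ge\xi/2$. Together with $V\ge\xi/2$ itself, this proves Eq. (11).

Now let $\pm$ denote two spectra that differ only in $\theta_j$, so that $C_+-C_-=2\zeta RTR^\dagger$. By Eqs. (7) and (9)–(11), the squared norm in Eq. (5) is at most a constant times
$$\zeta^2\Big(\frac1{\xi\gamma}+\frac{w|B|}{N\gamma^2}\Big)\lesssim c_1^2\Big(\frac\xi\gamma+\frac{\xi^2(\eta\varrho+1)}\gamma\Big)\lesssim c_1^2 .$$
We fix $c_1$ so that Eq. (5) holds. The data then cannot determine any sign reliably.

### D. The signs matter for the map

Extend the noise to all pixels and set $z=s+n$. Then $z$ has covariance $V$, and $d=Rz$. Put $W=R^\dagger(RVR^\dagger)^{-1}R$.

The vector $\tilde m_\theta=VWz$ equals the Wiener map in the gaps and the data elsewhere. Given a filter $m$, put $\tilde m=\Gamma m+R^\dagger d$. Then
$$|m-m_\theta|^2\ge|\tilde m-\tilde m_\theta|^2\ge\sum_j|T_j^2(\tilde m-\tilde m_\theta)|^2. \tag{13}$$

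For the two spectra $\pm$, the resolvent identity gives
$$\tilde m_+-\tilde m_-=2\zeta(1-V_-W_-)TW_+z .$$
We correlate this difference with $\psi=T\chi_Az$. We have $W_+V_+\chi_A=\chi_A$ and, by Eq. (9), $W_-T\chi_A=W_-\chi_BT\chi_A$. Therefore
$$\langle\psi^\dagger(\tilde m_+-\tilde m_-)\rangle_+=2\zeta\big(\nu-\operatorname{Tr}[\chi_ATV_-W_-\chi_BT\chi_A]\big).$$
Since $V^{1/2}WV^{1/2}$ is an orthogonal projector,
$$\|T^2V_-W_-\|\le\|T^2V_-^{1/2}\|\,\|V_-^{-1/2}\|\le\sqrt3 .$$
The trace is thus at most $8\sqrt{3\nu}\le\nu/2$ in modulus, and the correlation is at least $\zeta\nu$.

The variance of the test vector satisfies
$$\langle|\psi|^2\rangle_+\le\tfrac32X\nu+2\|\Pi\chi_AT\|_F^2 .$$
The Fourier matrix elements of $\chi_A$ are geometric sums, bounded by $1/(4[k-k'])$. If $k$ is strong and $k'$ is one of the $4w$ frequencies of $T$, then $[k-k']>a/2$. Consequently
$$\|\Pi\chi_AT\|_F^2\lesssim\frac wa=\frac N{ab}\cdot\frac{wb}N\lesssim\xi\nu ,$$
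and $\langle|\psi|^2\rangle_+\lesssim X\nu$. As $T^2\psi=\psi$, Cauchy–Schwarz yields
$$\langle|T^2(\tilde m_+-\tilde m_-)|^2\rangle_+\gtrsim\zeta^2\nu/X .$$

Average Eq. (13) over the data and over uniform signs, and apply Eq. (6) to each $j$. This gives
$$\sup_p\Delta\gtrsim\frac JN\,\frac{\zeta^2\nu}X\gtrsim\min\Big\{\gamma^2\xi,\frac{\gamma^2\xi^2}{\sigma^2}\Big\}.$$
If $\gamma\eta\varrho\ge1$, the right side equals $\Phi(\varrho)$. Otherwise $\eta<1/10$ and $\xi=\gamma>0.45$, so the right side is bounded below by a constant. This proves Theorem 1. ∎

## IV. FIDELITY OF THE CRITICAL AND PURE FILTERS

### A. From the likelihood to the map

We return to general masks and bands. For an assumed spectrum $q$, write $e_i=q_i-p_i$ and $U_i=p_i+q_i+2\sigma^2$. We use two measures of its error:
$$\mathcal B(q)=\tfrac12\log\det\frac{C_p+C_q}2-\tfrac14\log\det(C_pC_q),\qquad H(q)=\sum_i\frac{\varrho_ie_i^2}{U_i}.$$
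The first is the Bhattacharyya distance between the two data distributions. The second compares the spectra on the full grid.

**Proposition.** *Every measurable $q(d)\in[0,1]^K$ has $\langle\ell(q)\rangle\lesssim K\log(2\varrho)$. If in addition $-\langle\ell(q)\rangle\lesssim L$ for some $L\ge K\log(2\varrho)$, then*
$$\langle\mathcal B\rangle\lesssim L,\qquad N\Delta(m_q,p)\lesssim L+\gamma\langle H\rangle. \tag{14}$$

The proof is given in Appendix B.

The critical filter has $\ell(q)\ge0$, so we may take $L=K\log(2\varrho)$. For PURE, we compare Eq. (3) with its value at $p'_i=\max(p_i,\sigma^2/\varrho)$. Since $C_p\le C_{p'}\le(1+1/\varrho)C_p$, we have $\ell(p')\ge-K/2$. Using $q_i\le1$ and $-1/2\le\varepsilon_i<0$, we find
$$\ell(q)\ge-\tfrac K2\big(1+\log(\varrho/\sigma^2)\big).$$
Thus Eq. (14) holds for both filters with $L=N/\varrho'$.

### B. Relative and absolute spectral errors

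It remains to bound $H$ by $\mathcal B$. For $\mu\ge0$ let
$$E_\mu=\sum_i\frac{\varrho_ie_i^2}{(U_i+\mu)^2}.$$
This measures relative errors for powers above $\mu$ and absolute errors below $\mu$. We claim that
$$E_0\le4\mathcal B+2\gamma N,\qquad\eta E_{32\gamma}\le16\mathcal B. \tag{15}$$
The first inequality says that large relative errors can go unnoticed in only about $\gamma N$ modes. The second says that, for $\gamma$ away from $1/2$, leakage does no more harm than white noise of power $O(\gamma)$.

Let $\lambda_l$ be the eigenvalues of $C_p^{-1}C_q$, and put $t_l=(1-\lambda_l)/(1+\lambda_l)$. Then
$$\mathcal B=-\tfrac14\sum_l\log(1-t_l^2)\ge\tfrac14\sum_lt_l^2 . \tag{16}$$
Set $U=V_p+V_q+\mu$ and $Z=S_eU^{-1}$, where $S_e=S_q-S_p$. We have
$$U^{1/2}R^\dagger(RUR^\dagger)^{-1}RU^{1/2}=1-Q,$$
where $Q$ is the orthogonal projector on the range of $U^{-1/2}\Gamma$. Since $RUR^\dagger\ge C_p+C_q$,
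$$\sum_lt_l^2\ge\operatorname{Tr}\big[((RUR^\dagger)^{-1}RS_eR^\dagger)^2\big]=\operatorname{Tr}\big[((1-Q)Z)^2\big]\ge E_\mu-2\operatorname{Tr}[QZ^2]. \tag{17}$$
For $\mu=0$, the bounds $\|Z\|\le1$ and $\operatorname{Tr}Q\le\gamma N$ give the first claim.

From now on let $\mu=32\gamma$. Since $U\le4+\mu$, we have $Q\le(4+\mu)U^{-1/2}\Gamma U^{-1/2}$. Eq. (1) and $U\ge\mu$ then give
$$\operatorname{Tr}[QS_i]\le(\tfrac18+\gamma)\varrho_i .$$
For $\gamma\le1/4$, the right side of Eq. (17) is therefore at least $E_\mu/4$, which proves the second claim in this range.

For every $\gamma$, Eq. (1) also gives
$$\|C_q-C_p\|_F^2\ge\operatorname{Tr}[S_e^2]-2\operatorname{Tr}[\Gamma S_e^2]\ge\eta\sum_i\varrho_ie_i^2. \tag{18}$$
As $C_p+C_q\le4$, the left side is at most $16\sum_lt_l^2\le64\mathcal B$. For $\gamma>1/4$ we have $\mu>8$, so $\eta E_\mu\le\mathcal B$. This completes Eq. (15).

### C. The square root

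Define the mixed sum
$$E_\times=\sum_i\frac{\varrho_ie_i^2}{U_i(U_i+\mu)}.$$
Since $2\sigma^2\le U_i\le4$ and $\mu\le16$,
$$H\le20E_\mu+32\gamma E_\times,\qquad E_\mu\le E_\times\le\min\Big\{E_0,\ \sqrt{E_0E_\mu},\ \Big(1+\frac{16\gamma}{\sigma^2}\Big)E_\mu\Big\}.$$
We also have $E_\mu\lesssim\mathcal B+\gamma E_\mu$. This follows from Eq. (15) if $\gamma\le1/4$, and is trivial otherwise. Hence
$$H\lesssim\mathcal B+\gamma\min\big\{E_0,\ \sqrt{E_0E_\mu},\ \gamma E_\mu/\sigma^2\big\}.$$
The geometric mean in the middle is the origin of the rate $\varrho^{-1/2}$.

Averaging, with Eqs. (14) and (15) and Cauchy–Schwarz, gives
$$\langle H\rangle\lesssim L+\gamma\min\Big\{\gamma N+L,\ \sqrt{\frac{(\gamma N+L)L}\eta},\ \frac{\gamma L}{\sigma^2\eta}\Big\}.$$
If $L\ge\gamma N$, this is $\lesssim L$. Otherwise we replace $\gamma N+L$ by $2\gamma N$. In both cases, Eq. (14) with $L=N/\varrho'$ yields $\Delta\lesssim1/\varrho'+\Phi(\varrho')$. This proves Theorem 2. ∎

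## V. COMPARISON OF THE BOUNDS

### A. The worst case

The general upper bound in Theorem 3 follows from Theorem 2 for the critical filter.

For the lower bound, we first recall the classical gap-free term. Take $R=1$, $\sigma=1$, any $K$ Fourier bands, and $p_i\in\{0,1/(6\sqrt{\varrho_i})\}$. Changing one $p_i$ satisfies Eq. (5), with $+$ denoting $p_i=0$. The Wiener map in that band changes by at least $1/49$ in mean square. Summing Eq. (6) over the bands gives $\Delta_*\gtrsim1/\varrho$.

If $\gamma^5\varrho<c_0$, this suffices. Indeed, for $\gamma\le1/4$ the second term of $\Theta$ is at most $\sqrt{2c_0}/\varrho$, and for $\gamma>1/4$ the value of $\varrho$ is bounded.

If $\gamma^5\varrho\ge c_0$, we let $\sigma\to0$ in Theorem 1 and obtain
$$\Delta_*\gtrsim\min\{\gamma^3,\gamma^{5/2}/\sqrt{\eta\varrho}\}.$$
The first entry is the smaller one only when $\gamma>0.45$. Thus $\Delta_*\gtrsim\Theta(\varrho)$ in all cases.

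### B. Removing the logarithm

Let $\check C$ be the Frobenius projection of $dd^\dagger$ on the affine span of the matrices $C_q$. This is the least-squares band power estimate. Each of the at most $K$ orthonormal coordinates of $\check C-C_p$ has mean zero and variance at most $2\|C_p\|^2\le8$. Hence $\langle\|\check C-C_p\|_F^2\rangle\le8K$.

Choose $q\in[0,1]^K$ to maximize
$$\ell(q)-\log(2\varrho)\,\|C_q-\check C\|_F^2 .$$
Comparison with $q=p$ gives
$$\ell(q)\ge\log(2\varrho)\big(\|C_q-\check C\|_F^2-\|C_p-\check C\|_F^2\big).$$
So Eq. (14) holds with $L=K\log(2\varrho)$. The first part of the Proposition also gives $\langle\|C_q-\check C\|_F^2\rangle\lesssim K$.

By Eq. (18), $\eta\langle\sum_i\varrho_ie_i^2\rangle\lesssim K$. Since $H\le\sum_i\varrho_i|e_i|\le N$, Cauchy–Schwarz yields
$$\Delta\lesssim\frac{\log(2\varrho)}\varrho+\min\{1,(\eta\varrho)^{-1/2}\}\lesssim\min\{1,(\eta\varrho)^{-1/2}\}.$$
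For $\gamma\ge\gamma_0$ this matches $\Theta(\varrho)$, which completes Theorem 3. ∎

### C. Consequences for map making

For fixed $\gamma<1/2$, Eq. (4) changes from $1/(\sigma^2\varrho)$ to $\varrho^{-1/2}$ once the peak signal-to-noise power ratio exceeds about $\sqrt\varrho$. The slow rate therefore concerns precise data with a large dynamic range.

In that regime, the excess error $\gamma^2\xi$ of our example is of the order of the entire weak-mode power in the gaps. The Wiener filter can use the signs $\theta_j$, although changing one of them moves the data distribution by at most $1/12$ in total variation. Here a spectral feature becomes useful for map making before it can be measured.

## VI. CONCLUSIONS

For bounded flat-band spectra and white noise, any fixed missing fraction $0<\gamma<1/2$ raises the worst-case price of an unknown spectrum from $\varrho^{-1}$ to $\varrho^{-1/2}$. At $\gamma=1/2$ the price no longer tends to zero.

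The lower bound applies to the full PURE flow, to its non-Wiener corrections, and to the exact posterior mean under any spectral prior. In this model, none of them can improve the worst-case excess error of the critical filter by more than a factor of order $\log(2\varrho)$. This is compatible with the gains found in [1] for a particular spectrum and response.

Our upper bounds concern global maxima below a known power bound, and we make no claim that the fixed-point iteration finds them. Our lower bound uses a designed mask and bands of unequal width, and its constants are not optimized. We have not determined the rate for a single contiguous gap or a random mask, nor whether the logarithm in Theorem 2 is needed.

## APPENDIX A: A LIST OF SPECTRA

A logarithmic grid of spectra would make our estimates depend on the noise level. The following list avoids this. Put $F(q)=\log\det C_q$.

**Lemma.** *For each $p$ there is a countable set $\mathcal N\subset[0,\infty)^K$ with*
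$$\log\sum_{r\in\mathcal N}e^{-\mathcal B(r)/4}\lesssim K\log(2\varrho), \tag{A1}$$
*and a measurable assignment of some $r\in\mathcal N$ to each $q\in[0,1]^K$, such that*
$$r_i\ge q_i\ \text{ for all } i,\qquad F(r)-F(q)\le2K,\qquad|\mathcal B(r)-\mathcal B(q)|\le K. \tag{A2}$$

We repeatedly use *diminishing increments*: for $M\ge0$,
$$\log\det(C+M)-\log\det C=\int_0^1\operatorname{Tr}[(C+tM)^{-1}M]\,dt$$
decreases when the positive definite matrix $C$ increases. In particular, the last property in Eq. (A2) follows from the first two.

*Removing bands.* Put $M_i=q_iC_q^{-1/2}RS_iR^\dagger C_q^{-1/2}$, so that $\partial F/\partial\log q_i=\operatorname{Tr}M_i$. As long as some nonzero coordinate has $\operatorname{Tr}M_i\le1/2$, set the first such coordinate to zero and recompute. Each step lowers $F$ by $-\log\det(1-M_i)\le1$. The resulting vector $x$ has
$$F(x)\ge F(q)-K,\qquad\mathcal B(x)\le\mathcal B(q)+K/4,$$
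and $\partial F/\partial\log x_i>1/2$ on its support $\mathcal J$.

*Bounding the remaining range.* The function $F$ is convex in the logarithms of the coordinates. Indeed, its Hessian $\delta_{il}\operatorname{Tr}M_i-\operatorname{Tr}[M_iM_l]$ is diagonally dominant, because $M_l\ge0$ and $\sum_lM_l\le1$.

Let $x,x'$ have the same support $\mathcal J$ and come from spectra with $\mathcal B<jK$, where $j\ge1$ is an integer. For their coordinatewise maximum $x\vee x'$, convexity gives
$$\tfrac12\sum_{i\in\mathcal J}|\log(x_i/x_i')|\le2F(x\vee x')-F(x)-F(x').$$
By $C_{x\vee x'}\le C_x+C_{x'}+C_p$ and diminishing increments,
$$F(x\vee x')\le\log\det(C_x+C_p)+\log\det(C_{x'}+C_p)-F(p).$$
Combining these inequalities,
$$\sum_{i\in\mathcal J}|\log(x_i/x_i')|\le8\mathcal B(x)+8\mathcal B(x')+8N\log2\le28jN .$$

*Rounding.* Round each $\log x_i$, $i\in\mathcal J$, up to a multiple of $1/\varrho$, and call the new vector $x^+$. For given $j$ and $\mathcal J$, the integer vectors $(\varrho\log x_i^+)_{i\in\mathcal J}$ lie in an $\ell^1$ ball of radius $29j\varrho^2K$. Including the $2^K$ choices of $\mathcal J$, there are at most $(cj\varrho^2)^K$ possibilities for $x^+$, with $c$ universal.

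Let $q'$ agree with $x^+$ on $\mathcal J$ and with $q$ elsewhere. Then $C_{q'}\le e^{1/\varrho}C_q$, so $F(q')\le F(q)+K$.

*Restoring bands.* Start from $x^+$ and visit the coordinates $i\notin\mathcal J$ in order. Raise each from zero to the smallest value $r_i\ge q_i$ at which $F$ has increased by an integer $k_i\ge0$. This is possible because $RS_iR^\dagger\ne0$ by Eq. (1), so $F$ is continuous, strictly increasing and unbounded in that coordinate. The final vector $r$ is determined by $x^+$ and the integers $k_i$.

Each overshoot from $q_i$ to $r_i$ costs less than one unit of $F$ when it is made. By diminishing increments, it costs no more when the later coordinates of $q'$ are present. Hence
$$F(r)\le F(q')+K\le F(q)+2K,$$
which gives Eq. (A2). Moreover $\sum_ik_i=F(r)-F(x^+)\le3K$, leaving at most $\binom{4K}K\le16^K$ choices of the integers.

Let $\mathcal N$ consist of all the resulting vectors. The spectra with $(j-1)K\le\mathcal B(q)<jK$ contribute at most $(16cj\varrho^2)^K$ of them, each with $\mathcal B(r)\ge(j-2)K$. The sum in Eq. (A1) is therefore at most
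$$\Big(16c\varrho^2\sum_{j\ge1}je^{-(j-2)/4}\Big)^K .$$
This proves the Lemma. ∎

## APPENDIX B: PROOF OF THE PROPOSITION

*An exponential moment.* Define
$$\Lambda(q)=d^\dagger\big[C_q^{-1}+C_p^{-1}-4(C_p+C_q)^{-1}\big]d .$$
For fixed $q\in[0,\infty)^K$, simultaneous diagonalization gives independent standard normals $z_l$ with
$$\Lambda=\sum_l\frac{(1-\lambda_l)^2}{\lambda_l(1+\lambda_l)}z_l^2\ge0,\qquad\ell=-\tfrac12\sum_l\big[(\lambda_l^{-1}-1)z_l^2+\log\lambda_l\big].$$
Gaussian integration, the inequality $1-t^2/4\ge(1-t^2)^{1/4}$, and Eq. (16) yield
$$\langle e^{\ell/2+\Lambda/16}\rangle=\prod_l\frac{(1-t_l^2)^{1/4}}{(1-t_l^2/4)^{1/2}}\le e^{-\mathcal B/2}.$$
Thus $\Psi=\ell/2+\Lambda/16+\mathcal B/4$ has $\langle e^{\Psi(r)}\rangle\le e^{-\mathcal B(r)/4}$ for each $r\in\mathcal N$. Jensen's inequality and Eq. (A1) give
$$\Big\langle\sup_{r\in\mathcal N}\Psi(r)\Big\rangle\lesssim K\log(2\varrho).$$

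Now let $q$ depend on the data, and let $r$ be assigned to it by the Lemma. Up to terms independent of $q$,
$$\Psi(q)=-\tfrac3{16}d^\dagger C_q^{-1}d-\tfrac14d^\dagger(C_p+C_q)^{-1}d-\tfrac5{16}F(q)+\tfrac18\log\det(C_p+C_q).$$
Put
$$G=(C_p+C_q)^{-1}-(C_p+C_r)^{-1}\ge0 .$$
Eq. (A2) gives $\Psi(r)\ge\Psi(q)+d^\dagger Gd/4-5K/8$. Therefore
$$\Big\langle\frac{\ell(q)}2+\frac{\Lambda(q)}{16}+\frac{\mathcal B(q)}4+\frac{d^\dagger Gd}4\Big\rangle\lesssim K\log(2\varrho).$$
The last three terms are nonnegative, which proves the first assertion. Under the additional hypothesis we obtain
$$\langle\Lambda(q)+\mathcal B(q)+\mathcal B(r)+d^\dagger Gd\rangle\lesssim L. \tag{B1}$$

*Decomposing the map error.* Put $u_q=C_q^{-1}d$, $u_p=C_p^{-1}d$ and $u_*=2(C_p+C_q)^{-1}d$. Expanding the squares shows that
$$\Lambda(q)=|C_q^{1/2}(u_q-u_*)|^2+|C_p^{1/2}(u_p-u_*)|^2 .$$
On the observed pixels and in the gaps we have, respectively,
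$$R(m_q-m_p)=-\sigma^2(u_q-u_p),$$
$$\Gamma(m_q-m_p)=\Gamma\big[V_qR^\dagger(u_q-u_*)-V_pR^\dagger(u_p-u_*)+S_eR^\dagger u_*\big].$$
Since $\sigma^2\le V_p,V_q\le2$, every term except the last has squared norm $\lesssim\Lambda(q)$.

In the last term we replace $C_q$ by $C_r$. As $S_e^2\le V_p+V_q$ and $0\le G\le(C_p+C_q)^{-1}$, the cost is controlled by
$$|S_eR^\dagger Gd|^2\le d^\dagger G(C_p+C_q)Gd\le d^\dagger Gd .$$
Consequently
$$|m_q-m_p|^2\lesssim\Lambda(q)+d^\dagger Gd+|\Gamma S_\alpha y_r|^2, \tag{B2}$$
where $S_\alpha=\sum_i\alpha_iS_i$ and
$$\alpha_i=\frac{e_i}{\sqrt{p_i+r_i+2\sigma^2}},\qquad y_r=(V_p+V_r)^{1/2}R^\dagger(C_p+C_r)^{-1}d .$$
Because $r_i\ge q_i$, we have $|\alpha_i|\le1$ and $\sum_i\varrho_i\alpha_i^2\le H(q)$.

*The share of the gaps.* Round each $\alpha_i$ toward zero to a multiple $\beta_i$ of $1/\varrho$. There are at most $(2\varrho+1)^K$ possible vectors $\beta$. Since $|y_r|^2\le d^\dagger C_p^{-1}d$, the rounding error satisfies
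$$\langle|(S_\alpha-S_\beta)y_r|^2\rangle\le N/\varrho^2\le K .$$

For fixed $r$, the Gaussian vector $y_r$ has covariance at most $1$. For fixed $(r,\beta)$, the covariance of $\Gamma S_\beta y_r$ thus has norm at most $1$. By Eq. (1), its trace is at most $\gamma\sum_i\varrho_i\beta_i^2$. Using $(1-x/2)^{-1/2}\le e^{x/2}$ on $[0,1]$, we find
$$\Big\langle\exp\Big(\tfrac14|\Gamma S_\beta y_r|^2-\tfrac\gamma2\sum_i\varrho_i\beta_i^2\Big)\Big\rangle\le1 .$$

Multiply by $e^{-\mathcal B(r)/4}$, sum over all $(r,\beta)$, and apply Jensen's inequality and Eq. (A1). For the data-dependent pair this gives
$$\langle|\Gamma S_\beta y_r|^2\rangle\lesssim\gamma\langle H\rangle+\langle\mathcal B(r)\rangle+K\log(2\varrho).$$
Together with Eqs. (B1) and (B2), this proves Eq. (14). ∎
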